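# A sharp threshold for global optimality in bilinear network optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonconvex problem of choosing nonnegative removal rates at all nodes of a compartmental network with nonnegative sources, so that its steady state tracks nonnegative set-points. The cost is diagonal and quadratic, and the states and rates have lower bounds. Let $\rho^2$ be the largest ratio, between two nodes, of the product of the state weight and the input weight. We prove that if

$$\rho\le\rho_\star:=\cosh\Big(\operatorname{arcosh}3+\tfrac{2\sqrt2}{5}\Big)=5.1796\ldots,$$

then every feasible problem of this class has exactly one Karush–Kuhn–Tucker (KKT) point, and the projected gradient flow converges exponentially to this global minimiser from every feasible start. The constant is exact: if any larger $\rho$ is allowed, the problem is strongly NP-hard, even for symmetric networks. We give applications to buildings and to finite-horizon control. We also prove an analogue for bilinear control of an elliptic equation with constant weights and nonnegative data.

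## I. Introduction

In many networks, the control input is the rate at which a stored quantity is removed from a node. The air flow into a room is an example, as its effect is proportional to the difference between the room and supply temperatures. The steady-state equations then contain products of states and inputs, and choosing the best operating point is a nonconvex problem. Bilinear models are common in building control [2]–[4].

Ferguson, Ahmed, Machado, Cucuzzella and Scherpen [1] use this building problem as the main application of their switched, primal-only optimisation dynamics. Their method seeks a KKT point. For the building problem, they give a condition under which such a point is a *local* minimiser. The condition depends on the network and requires the flow penalty to be small relative to the comfort weights. This leaves open whether the point found is the best one, and whether any efficient method can find the best one.

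Existing results on global optimality do not settle these questions. For positive systems with diagonal control, the state is a convex function of the input, so convex costs that increase with the state give convex problems [5]–[7]. A tracking cost is not increasing. For general matrices, diagonal bilinear design is NP-hard, and duality provides lower bounds [8].

The continuum version of the problem is a standard example in optimal control [9] and in Tikhonov regularisation [10], where it is usually studied by local analysis. For semilinear equations, Ahmad Ali, Deckelnick and Hinze [11] certify global optimality when the computed adjoint state is small enough. On the other hand, tracking problems with non-affine control-to-state maps generally have several minimisers for some desired states and controls [12].

In this paper, we determine exactly how much the weights may vary between nodes before the problem becomes hard. Up to the threshold $\rho_\star$, every KKT point is globally optimal. This holds for every size, topology and coupling strength of the network, and for every overall trade-off between tracking and effort. Above the threshold, the problem is NP-hard. To the best of our knowledge, the first statement is new even when all nodes have the same weights.

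*Notation:* Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The tangent and normal cones of a convex set $\Gamma$ at $x$ are $T_\Gamma(x)$ and $N_\Gamma(x)$. The Euclidean projection onto a closed convex set $S$ is $\Pi_S$.

## II. Background and Problem Statement

We consider the problem

$$
\begin{aligned}
\min_{x,u\in\mathbb R^n}\quad & f(x,u)=\tfrac12\sum_{i=1}^n\big(\alpha_ix_i^2+\beta_iu_i^2\big)+\varphi(x)\\
\text{s.t.}\quad & (Y+\operatorname{diag}u)\,x=c,\qquad x\ge\underline x,\qquad u\ge\underline u .
\end{aligned}\tag{1}
$$

Its feasible states form the polyhedron

$$\Gamma=\{x \mid x\ge\underline x,\ (Y+\operatorname{diag}\underline u)x\le c\}.$$

The following hypotheses are part of the definition of (1).

- **(H1)** $Y$ is nonsingular and *compartmental*: $w_{ij}:=-Y_{ij}\ge0$ for $i\ne j$, and the column sums $s_j:=\sum_iY_{ij}$ are nonnegative. We put $w_{ii}=0$.
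- **(H2)** $c\ge0$, $\underline x>0$, $\underline u\ge0$, $\alpha>0$ and $\beta>0$.
- **(H3)** $\Gamma$ is nonempty, $\varphi$ is convex and $C^2$, and $\nabla\varphi\le0$ on $\Gamma$.

The main example is the *tracking cost* $\frac12\sum_i(\alpha_i(x_i-x_i^d)^2+\beta_iu_i^2)$ with $x^d\ge0$, for which $\varphi$ is affine.

For $u\ge0$, the matrix $A:=Y+\operatorname{diag}u$ is a nonsingular M-matrix, so $A^{-1}\ge0$ [13]. In particular, $x\le Y^{-1}c$ on $\Gamma$, and $\Gamma$ is compact. Eliminating the input turns (1) into the minimisation over $\Gamma$ of

$$J(x):=f(x,u(x)),\qquad u_i(x):=\frac{(c-Yx)_i}{x_i}.\tag{2}$$

**Remark 1.** Even with unit weights, eliminating either variable leaves a nonconvex cost. For $n=1$ and $Y=c=1$, the tracking cost as a function of $u$ has second derivative $4-2x^d$ at $u=0$. For two nodes with $u_1=1/x_1-1$ and $u_2=x_1/x_2-1$, the second derivative of $J$ in the direction $(x_1,\frac23x_2)$ tends to $-\infty$ as $x_2\to0$ with $x_1$ fixed.

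### A. First-order optimality conditions

A feasible pair $(x,u)$ is a KKT point if there are $\lambda\in\mathbb R^n$ and $\mu,\nu\ge0$ such that, for all $i$,

$$
\begin{aligned}
(A^\top\lambda)_i&=\alpha_ix_i+\partial_i\varphi(x)-\nu_i, &\qquad \nu_i(x_i-\underline x_i)&=0,\\
\beta_iu_i&=\lambda_ix_i+\mu_i, &\qquad \mu_i(u_i-\underline u_i)&=0 .
\end{aligned}\tag{3}
$$

The derivative of $u(x)$ in a direction $d$ is the vector $e$ with

$$e_i=-(Ad)_i/x_i.\tag{4}$$

The two equations on the left of (3) therefore say that $\nabla J(x)^\top d=\nu^\top d+\mu^\top e$ for all $d$. It follows that (3) is equivalent to $-\nabla J(x)\in N_\Gamma(x)$, and we also call $x$ a KKT point. Every local minimiser is a KKT point.

### B. Second-order sufficient condition

Since $x_iu_i(x)$ is affine, the second derivative of $u_i$ in the direction $d$ is $-2d_ie_i/x_i$. Hence

$$d^\top\nabla^2J(x)d=d^\top\nabla^2\varphi(x)d+\sum_i\Big(\alpha_id_i^2-2\frac{\beta_iu_i}{x_i}d_ie_i+\beta_ie_i^2\Big).\tag{5}$$

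At a KKT point $x$, a direction $d\in T_\Gamma(x)$ is *critical* if $\nabla J(x)^\top d=0$. For tangent directions, all terms $\nu_id_i$ and $\mu_ie_i$ are nonnegative. A critical direction therefore satisfies

$$\mu_ie_i=0\quad\text{for all }i.\tag{6}$$

We use the standard second-order condition in the following form.

**Lemma 2.** Let $\bar x$ be a KKT point at which (5) is positive for every nonzero critical direction. Then there is $\gamma>0$ such that $\nabla J(x)^\top(x-\bar x)\ge\gamma\|x-\bar x\|^2$ for all $x\in\Gamma$ near $\bar x$.

*Proof.* Otherwise there are points $x^k=\bar x+t_kd^k\in\Gamma$, with $t_k\downarrow0$ and unit vectors $d^k\to d$, such that $\nabla J(x^k)^\top d^k<t_k/k$. We also have $\nabla J(\bar x)^\top d^k\ge0$. Passing to the limit shows that $d$ is critical. Subtracting the two inequalities and dividing by $t_k$ gives $d^\top\nabla^2J(\bar x)d\le0$ in the limit, a contradiction. ∎

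### C. Problem statement, approach, and contributions

Our objective is to decide when a KKT point of (1) must be a global minimiser. Define the *spread* of the weights by

$$\rho:=\frac{\max_i\kappa_i}{\min_i\kappa_i},\qquad \kappa_i:=\sqrt{\alpha_i\beta_i}.$$

Along critical directions, the $i$th term of the sum in (5) is nonnegative whenever $\lambda_i\le\kappa_i$. This is a small-adjoint condition in the spirit of [11]. We first show that $\lambda_i<\max_j\kappa_j$ holds automatically, which settles the case $\rho=1$. For $\rho>1$, individual terms can be negative. We compensate for them by moving curvature between nodes, in amounts prescribed by a Riccati equation. The same equation produces the hard instances.

The contributions are as follows.

- For $\rho\le\rho_\star$, problem (1) has a unique KKT point. The projected gradient flow converges to it exponentially from all of $\Gamma$, and the KKT residual bounds the global optimality gap (Theorem 5).
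- For every bound on $\rho$ that exceeds $\rho_\star$, there are non-optimal KKT points and problem (1) is strongly NP-hard (Theorem 11).

## III. Optimisation Dynamics

### A. Projected gradient flow

We use the classical dynamics

$$\dot x=\Pi_{T_\Gamma(x)}\big(-\nabla J(x)\big),\qquad x(0)\in\Gamma.\tag{7}$$

Like the dynamics in [1], it has no dual states and switches with the active constraints. As $\nabla J$ is Lipschitz on $\Gamma$, say with constant $\Lambda$, system (7) has a unique absolutely continuous solution in $\Gamma$ on $[0,\infty)$. Any two solutions satisfy

$$\|x(t)-x'(t)\|\le e^{\Lambda t}\|x(0)-x'(0)\|;\tag{8}$$

see [14], [15]. Define the KKT residual $r(x):=\operatorname{dist}(-\nabla J(x),N_\Gamma(x))$. Moreau's decomposition gives, for almost all $t$,

$$\dot x\in-\nabla J(x)-N_\Gamma(x),\qquad \tfrac{d}{dt}J(x)=-r(x)^2.\tag{9}$$

### B. Technical assumption

**Assumption 3.** The spread satisfies $\rho\le\rho_\star$. Equivalently, the products $\alpha_i\beta_i$ differ by a factor of at most $\rho_\star^2=26.82\ldots$

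The constant comes from the Riccati equation

$$(\lambda^2-1)Q'(\lambda)=1+\lambda Q-(\lambda-Q)^2.\tag{10}$$

For $R=\cosh\tau>3$, its solution on $(1,R]$ that vanishes at $R$ is

$$Q_R(\cosh t)=\frac{\sinh^2t}{\cosh t}\cdot\frac{\tau-t}{\tau-t+\tanh t},\qquad 0<t\le\tau.\tag{11}$$

To check this, substitute $Q=\lambda-\lambda^{-1}-(\lambda^2-1)^{3/2}/(\lambda^2Z)$. Equation (10) becomes $Z'=-(\lambda^2-1)^{1/2}/\lambda^2$, which is solved by $Z=\tau-t+\tanh t$.

With $\sigma=\tau-\operatorname{arcosh}3$, formula (11) gives $Q_R(3)=8\sigma/(3\sigma+2\sqrt2)$. Consequently,

$$Q_{\rho_\star}(3)=1,\qquad Q_R(3)>1\ \text{ for }R>\rho_\star.\tag{12}$$

**Lemma 4.** Let $Q=1$ on $(-\infty,3]$ and $Q=Q_{\rho_\star}$ on $[3,\rho_\star)$. Then $Q$ is positive, concave and $C^1$, with $-1\le Q'\le0$ and $Q-\lambda Q'\ge0$. Moreover,

$$1+\lambda Q-(\lambda^2-1)Q'\ge(\lambda-Q)^2\qquad\text{for }0\le\lambda<\rho_\star.\tag{13}$$

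*Proof.* On $[3,\rho_\star)$, formula (11) gives $0<Q<\lambda$. By (10) and (12), the right derivative at $3$ is zero, so $Q$ is $C^1$. On the same interval, (10) yields

$$1+Q'=\frac{Q(3\lambda-Q)}{\lambda^2-1}>0,\qquad(\lambda^2-1)Q''=(\lambda-2Q)Q'+3Q-2\lambda .$$

Thus $Q''(3^+)<0$. At a first zero of $Q''$ we would have $Q'\le0$ and $Q\le1$, which makes the last right-hand side negative. Hence $Q''<0$ on this interval, and $Q$ is concave and nonincreasing on its whole domain.

The inequality $Q-\lambda Q'\ge0$ follows because $Q'=0$ for $\lambda\le3$. Finally, (13) is an equality for $\lambda\ge3$, and it reads $3\lambda\ge\lambda^2$ on $[0,3]$. ∎

## IV. Stability Analysis

We first state the main result and then develop its proof.

**Theorem 5.** Consider problem (1) under (H1)–(H3) and Assumption 3.

1. There is exactly one KKT point $x^\star$, and it is the global minimiser.
2. There are $C_0,\gamma>0$ such that every solution of (7) satisfies
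$$\|x(t)-x^\star\|\le C_0e^{-\gamma t}\|x(0)-x^\star\|.$$
3. With $\Delta=\operatorname{diam}\Gamma$, every $x\in\Gamma$ satisfies
$$J(x)-J(x^\star)\le C_1r(x),\qquad C_1:=\Delta+\frac{\Delta^2\max_i\alpha_i}{2\min_i\alpha_i\underline x_i}.\tag{14}$$

The proof is given in Section IV-C.

### A. Boundedness of the multipliers

By (3), a large multiplier forces a large removal rate. That rate, in turn, damps the multiplier in the adjoint equation. This feedback gives a bound that does not depend on the network.

**Proposition 6.** At every KKT point of (1),

$$(Y^\top\lambda)_i\le\alpha_ix_i-u_i\lambda_i\quad\text{for all }i,\tag{15}$$

and $\max_i\lambda_i<\max_i\kappa_i$.

*Proof.* Inequality (15) follows from (3), $\nabla\varphi\le0$ and $\nu\ge0$. For every vector $p$,

$$(Y^\top p)_i=s_ip_i+\sum_jw_{ji}(p_i-p_j).\tag{16}$$

Suppose that $\max_i\lambda_i\ge\max_i\kappa_i$, and let $I$ be the set of indices at which $\lambda$ is largest. For $i\in I$, (3) gives

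$$u_i\lambda_i\ge\lambda_i^2x_i/\beta_i\ge\alpha_ix_i,$$

so $(Y^\top\lambda)_i\le0$. Every term of (16) with $p=\lambda$ is nonnegative at such an index. Hence $s_i=0$, and $w_{ji}=0$ for all $j\notin I$.

The $|I|$ columns of $Y$ indexed by $I$ are thus supported on $I$ and have zero sums. They lie in a space of dimension $|I|-1$, which contradicts the nonsingularity of $Y$. ∎

### B. Positivity of the Hessian

The next identity moves curvature between nodes. It is a weighted, nonsymmetric form of the classical ground state representation; see, for example, [16].

**Lemma 7.** Let $(x,u)$ be feasible, let $d\in\mathbb R^n$, let $e$ be given by (4), and put $\xi_i=d_i/x_i$. For every $q\in\mathbb R^n$,

$$-2\sum_iq_id_ie_i=\mathcal D+\sum_i\frac{(A^\top q)_i}{x_i}d_i^2,\tag{17}$$

where

$$\mathcal D:=\sum_iq_ic_i\xi_i^2+\sum_{i,j}q_iw_{ij}x_j(\xi_i-\xi_j)^2 .$$

If $q>0$ and $d\ne0$, then $\mathcal D>0$.

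*Proof.* From $Ax=c$ we obtain

$$(Ad)_i=c_i\xi_i+\sum_jw_{ij}x_j(\xi_i-\xi_j).\tag{18}$$

The left side of (17) equals $2\sum_iq_i\xi_i(Ad)_i$. Using $2\xi_i(\xi_i-\xi_j)=(\xi_i-\xi_j)^2+\xi_i^2-\xi_j^2$, it becomes

$$\mathcal D+\sum_i\xi_i^2\Big[q_i\Big(c_i+\sum_jw_{ij}x_j\Big)-x_i\sum_jw_{ji}q_j\Big].$$

Since $c_i+\sum_jw_{ij}x_j=A_{ii}x_i$, the bracket equals $x_i(A^\top q)_i$. This proves (17).

If $q>0$, then $\mathcal D\ge0$, and $\mathcal D=0$ forces every term of (18) to vanish. In that case $Ad=0$, so $d=0$. ∎

We now choose $q$ to be a function of the multiplier.

**Proposition 8.** Under Assumption 3, the expression (5) is positive at every KKT point and for every nonzero critical direction.

*Proof.* Dividing $f$ by $\min_i\kappa_i$, we may assume $1\le\kappa_i\le\rho_\star$. Proposition 6 gives $\lambda_i<\rho_\star$, so we can define

$$q_i=Q(\lambda_i)>0,\qquad q_i'=Q'(\lambda_i).$$

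By Lemma 4, $q_i-q_j\ge q_i'(\lambda_i-\lambda_j)$ and $q_i\ge q_i'\lambda_i$. Using (16), and then (15) with $q_i'\le0$, we find

$$(Y^\top q)_i\ge q_i'(Y^\top\lambda)_i\ge q_i'(\alpha_ix_i-u_i\lambda_i).$$

Therefore

$$a_i:=\alpha_i+\frac{(A^\top q)_i}{x_i}\ \ge\ \alpha_i(1+q_i')+\frac{u_i}{x_i}(q_i-\lambda_iq_i')\ \ge\ 0.\tag{19}$$

Let $d\neq0$ be critical. By (3) and (6), we may replace $\beta_iu_i/x_i$ by $\lambda_i$ in (5). Convexity of $\varphi$ and Lemma 7 give

$$d^\top\nabla^2J(x)d\ \ge\ \mathcal D+\sum_i\Big[a_id_i^2-2(\lambda_i-q_i)d_ie_i+\beta_ie_i^2\Big],$$

with $\mathcal D>0$. It remains to show that each bracket is nonnegative.

- **Case 1: $\mu_i>0$.** Then $e_i=0$ by (6), and the bracket is $a_id_i^2\ge0$.
- **Case 2: $\mu_i=0$.** Then $\beta_iu_i/x_i=\lambda_i\ge0$. From (19), $\kappa_i\ge1$, $1+q_i'\ge0$ and (13),
$$\beta_ia_i\ge(1+q_i')+\lambda_i(q_i-\lambda_iq_i')\ge(\lambda_i-q_i)^2 .$$
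The bracket is therefore a positive semidefinite form in $(d_i,e_i)$. ∎

### C. Proof of Theorem 5

Every KKT point is now known to be a strict local minimiser. A classical connectedness argument turns this into uniqueness.

Let $\bar x$ be a KKT point. By Proposition 8, Lemma 2 and (9),

$$\tfrac{d}{dt}\tfrac12\|x-\bar x\|^2\le-\nabla J(x)^\top(x-\bar x)\le-\gamma\|x-\bar x\|^2$$

in a relatively open ball of $\Gamma$ around $\bar x$. This ball is positively invariant, and solutions in it converge exponentially to $\bar x$. By (8), the basin of attraction of $\bar x$ is open in $\Gamma$.

Along any solution, (9) gives $\int_0^\infty r(x(t))^2dt<\infty$. The set $\Gamma$ is compact and $N_\Gamma$ has a closed graph, so some limit point of the solution is a KKT point. The solution enters the ball around that point and converges to it.

The basins of the KKT points thus partition the connected set $\Gamma$ into nonempty open sets. Hence there is exactly one KKT point. A global minimiser exists and is a KKT point, which proves Claim 1.

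By (8) and compactness, all solutions have entered the ball around $x^\star$ by a common time. Applying (8) with $x'\equiv x^\star$ up to that time proves Claim 2.

For Claim 3, fix $\hat x\in\Gamma$. Choose $g$ with $\|g\|=r(\hat x)$ and $g-\nabla J(\hat x)\in N_\Gamma(\hat x)$, and put $\eta=r(\hat x)/\min_i\alpha_i\underline x_i$. Then $\hat x$ is a KKT point of

$$\tilde J(x)=J(x)+\frac\eta2\sum_i\alpha_i(x_i-\hat x_i)^2-g^\top x .$$

Up to a constant, this is the cost (2) with $\alpha$ replaced by $(1+\eta)\alpha$ and $\varphi$ replaced by $\varphi-\sum_i(\eta\alpha_i\hat x_i+g_i)x_i$. The spread is unchanged, and (H3) holds because $\eta\alpha_i\hat x_i+g_i\ge0$. Claim 1 gives $\tilde J(\hat x)\le\tilde J(x^\star)$, which implies (14). ∎

**Remark 9.** Inequality (14) also bounds the work of the iteration $x^{k+1}=\Pi_\Gamma(x^k-\nabla J(x^k)/\Lambda)$. The standard estimates

$$J(x^k)-J(x^{k+1})\ge\tfrac\Lambda2\|x^{k+1}-x^k\|^2,\qquad r(x^{k+1})\le2\Lambda\|x^{k+1}-x^k\|$$

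show that each step ending with a gap above $\epsilon$ lowers $J$ by at least $\epsilon^2/(8\Lambda C_1^2)$. For the tracking cost, let $K$ bound all of $|Y_{ij}|$, $c_i$, $(Y^{-1}c)_i$, $x_i^d$, $\alpha_i$, $\beta_i$, $1/\alpha_i$ and $1/\underline x_i$. Then a globally $\epsilon$-optimal point is reached in a number of steps polynomial in $n$, $K$ and $1/\epsilon$.

**Remark 10.** Claims 1 and 2 remain true with upper bounds $u\le\overline u$, provided the problem stays feasible and

$$\alpha_ix_i+\partial_i\varphi(x)\le\rho_\star\,\overline u_i\min_j\kappa_j\quad\text{on }\Gamma .$$

The feasible states still form a polytope, but $\mu_i$ may now be negative where $u_i=\overline u_i$. At such an index, the displayed condition gives $(Y^\top\lambda)_i\le0$ whenever $\lambda_i\ge\rho_\star\min_j\kappa_j$. The proof of Proposition 6 therefore yields $\max_i\lambda_i<\rho_\star\min_j\kappa_j$. In Proposition 8, Case 1 then covers every index with $\mu_i\ne0$.

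## V. Sharpness of the Threshold

We now show that the constant in Assumption 3 cannot be increased. The obstruction applies to all algorithms, unless P = NP.

**Theorem 11.** Fix any $\bar\rho>\rho_\star$. Consider the instances of (1) with tracking cost, symmetric $Y$, and spread less than $\bar\rho$.

1. Some instance has a KKT point that is not a local minimiser.
2. There is $\epsilon_0>0$ such that approximating the optimal value within additive error $\epsilon_0$ is NP-hard. This remains true when $x^d=0$, all data are rationals with numerators and denominators polynomially bounded in $n$, and the number $K$ of Remark 9 is polynomially bounded in $n$.

### A. A chain with negative curvature

Let $J_0$ denote the function (2) with $\varphi=0$. It is defined for $x>0$ and for any matrix $Y$. The estimates of Section IV are asymptotically tight on a long directed chain.

**Proposition 12.** For every $\bar\rho>\rho_\star$, there are rational data $Y$, $c\ge0$, $\alpha>0$, $\beta>0$ and rational vectors $\bar x>0$ and $d$ with the following properties. The matrix $Y$ is symmetric and compartmental with positive column sums, the spread is less than $\bar\rho$, and

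$$u(\bar x)>0,\qquad\nabla J_0(\bar x)>0,\qquad d^\top\nabla^2J_0(\bar x)d<0.\tag{20}$$

*Proof.* Fix $R\in(\rho_\star,\bar\rho)$. The function $\ell(s)=(1+8e^{2s})^{1/2}$ is convex and satisfies $\ell(0)=3$ and $\ell'=\ell-1/\ell$. Define $S>0$ by $\ell(S)=R$. By (12), there is an integer $k\ge1$ such that $T=kS$ satisfies $\coth T<Q_R(3)$.

*The chain.* Let $h=S/N$, with $N$ large. Use nodes $-kN<i\le N$ and the balance equations

$$(1+u_i)x_i=x_{i-1}\quad(i<N),\qquad u_Nx_N=x_{N-1},$$

where the constant $x_{-kN}:=1$ is the only source. Choose the point and the weights as follows, writing $\lambda_i=\beta_iu_i(\bar x)/\bar x_i$.

| Nodes | $\bar x_i$ | $u_i(\bar x)$ | $\beta_i$ | $\alpha_i$ | $\lambda_i$ |
|---|---|---|---|---|---|
| $i\le0$ | $1$ | $0$ | $1/h$ | $h$ | $0$ |
| $0<i<N$ | $(1+h)^{-i}$ | $h$ | $\bar x_i\ell(ih)/h$ | $1/\beta_i$ | $\ell(ih)$ |
| $i=N$ | $\bar x_{N-1}$ | $1$ | $R\bar x_N$ | $R/\bar x_N$ | $R$ |

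We have $\kappa_i=1$ for $i<N$ and $\kappa_N=R$, so the spread is $R$.

*The gradient.* We have $\partial_iJ_0(\bar x)=\alpha_i\bar x_i-(A^\top\lambda)_i$. This equals $h+\lambda_{i+1}>0$ for $i\le0$, and it vanishes for $i=N$. For $0<i<N$ it equals

$$\ell(ih+h)-\ell(ih)-h\ell'(ih)\ge0 .$$

Thus $\nabla J_0(\bar x)\ge0$.

*The Hessian.* Put $q(s)=Q_R(\ell(s))$. Define a continuous function $\xi$ by $\xi(s)=\sinh(s+T)/\sinh T$ on $[-T,0]$, and by the linear equation $\ell\xi'+(\ell-q)\xi=0$ on $[0,S]$. Take $d_i=\bar x_i\xi(ih)$ for $i<N$, and $d_N=d_{N-1}/2$. By (4),

$$e_i=(1+u_i)\big(\xi(ih-h)-\xi(ih)\big)\quad(i<N),\qquad e_N=d_N/\bar x_N .$$

The term $i=N$ of (5) vanishes. The other terms form Riemann sums, so as $N\to\infty$,

$$d^\top\nabla^2J_0(\bar x)d\ \to\ \int_{-T}^0(\xi^2+\xi'^2)\,ds+\int_0^Se^{-s}\Big(\frac{\xi^2}{\ell}+2\ell\xi\xi'+\ell\xi'^2\Big)ds .$$

The first integral equals $\coth T$. Equation (10) gives $\ell q'=1+\ell q-(\ell-q)^2$, so the second integrand equals

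$$\big(e^{-s}q\xi^2\big)'+\frac{e^{-s}}{\ell}\big(\ell\xi'+(\ell-q)\xi\big)^2 .$$

The square vanishes, $q(S)=0$ and $\xi(0)=1$. The limit is therefore $\coth T-Q_R(3)<0$. Fix $N$ so large that $d^\top\nabla^2J_0(\bar x)d<0$.

*Strictness and symmetry.* Make the following changes in turn, each small enough to preserve the strict inequalities already obtained.

1. Multiply $\alpha$ by a factor slightly above one. This gives $\nabla J_0(\bar x)>0$.
2. Add a small positive vector to $c$. This gives $u(\bar x)>0$.
3. For a small $\eta>0$, put $-\eta$ on the superdiagonal of $Y$ and add $2\eta$ to its diagonal.

Now $Y$ is tridiagonal, with positive column sums and negative entries next to the diagonal. Hence $YD$ is symmetric for some positive diagonal matrix $D$. The substitution

$$x'=D^{-1}x,\quad u'=Du,\quad Y'=YD,\quad\alpha'=D^2\alpha,\quad\beta'=D^{-2}\beta$$

preserves the cost, the numbers $\kappa_i$, the signs of the column sums, and (20). Finally, approximate all quantities by rationals, keeping the symmetry and the zero pattern of $Y'$. ∎

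### B. Proof of Theorem 11

Fix the network of Proposition 12, which we call a *block*. For Claim 1, take $\underline x=\bar x/2$, $\underline u=0$ and $x_i^d=\partial_iJ_0(\bar x)/\alpha_i$. Then $\bar x$ is an interior stationary point with a direction of negative curvature.

For Claim 2, we reduce from 3-SAT [17]. All constants below depend only on the block.

*Step 1: Two blocks encode a truth value.* Choose a compact box $B$ in the open positive orthant, with $\bar x$ in its interior, on which $\nabla J_0>0$. For a small rational $\eta>0$, put

$$\underline x=(1-\eta)\bar x,\qquad\underline u=(1-\eta)u(\bar x),\qquad x^+=(Y+\operatorname{diag}\underline u)^{-1}c,$$

so that $\underline x$ and $x^+$ lie in the interior of $B$. Scale $d$ by a small rational factor so that two properties hold for $|t|\le1$. First, the points $\bar x+td$ lie in $B$ and satisfy $x>\underline x$ and $u(x)>\underline u$. Second, the even function

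$$\psi(t)=J_0(\bar x+td)+J_0(\bar x-td)$$

is strictly concave. After relabelling and changing the sign of $d$, we may assume $\delta:=d_1>0$.

Let $\Sigma$ be the set of pairs $(x,\tilde x)$ that dominate $(\bar x+td,\bar x-td)$ componentwise for some $|t|\le1$. It is a rational polyhedron whose recession cone is the nonnegative orthant. It is therefore described by finitely many rational supporting inequalities of the form

$$\omega^\top y\ge b,\qquad\text{with }\ \omega\ge0,\quad\mathbf 1^\top\omega=1,\quad b>0.\tag{21}$$

By monotonicity of $J_0$ on $B$ and strict concavity of $\psi$, the function $J_0(x)+J_0(\tilde x)$ has exactly two minimisers on $\Sigma\cap B^2$. They are $(\bar x\pm d,\bar x\mp d)$, with value $v=\psi(1)$. By compactness, there is a rational $\gamma>0$ such that every point of $\Sigma\cap B^2$ with value at most $v+\gamma$ lies within $\delta/2$ of one of them.

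*Step 2: Clauses.* Given a formula with $V$ variables, take one block for each of the $2V$ literals, and let $y$ collect their states. Require each pair of opposite literals to lie in $\Sigma$. For each clause, require the average of the first coordinates of its three blocks to be at least $\bar x_1-\delta/3$. This gives $M\ge V$ inequalities $\omega_j^\top y\ge b_j$ of the form (21), where $M$ is linear in the size of the formula.

If the formula is satisfiable, give true literals the state $\bar x+d$ and false literals the state $\bar x-d$. All inequalities hold, and the blocks have total cost $Vv$.

Conversely, suppose that all blocks lie in $B$, all inequalities hold, and the total cost is at most $Vv+\gamma$. Each pair then lies within $\delta/2$ of one of its minimisers, which defines a truth assignment. A false literal has first coordinate at most $\bar x_1-\delta/2$, so every clause contains a true literal.

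*Step 3: Nodes enforce the inequalities.* For each $j$, add a node with state $z_j$. Join it to each block node $i$ with symmetric conductance $\varepsilon\omega_{ji}$, that is, add the corresponding weighted Laplacian to the network matrix. Give the new node zero source, lower bounds $z_j\ge b_j$ and $u_j\ge0$, and weights $\varepsilon\alpha_1$ and $\beta_1/\varepsilon$.

The spread is unchanged. The new matrix is symmetric and compartmental. It is nonsingular because every new node is joined to a node with positive column sum. The balance at node $j$ is

$$u_jz_j=\varepsilon(\omega_j^\top y-z_j),$$

so feasibility implies $b_j\le z_j\le\omega_j^\top y$.

The new nodes change the source of each block node by at most $\varepsilon M\|y\|_\infty$. Since $(Y+\operatorname{diag}\underline u)^{-1}\ge0$, each block satisfies

$$\underline x\le x\le x^++O(\varepsilon M\|y\|_\infty)\mathbf 1 .$$

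When $\varepsilon M$ is small, this bounds $\|y\|_\infty$ by a constant and places every block in $B$. The inputs of the block nodes are then $u_i(x)+O(\varepsilon M)$, and each new node costs $O(\varepsilon)$. At every feasible point, therefore,

$$f=\sum_{\text{blocks}}J_0+O(\varepsilon M^2).\tag{22}$$

The states built from a satisfying assignment in Step 2, together with $z_j=b_j$, are feasible for small $\varepsilon M$, because their input bounds hold strictly before the coupling is added. The same is true when every block is set to $\bar x$, so the instance is always feasible.

*Step 4: The gap.* Take $\varepsilon=1/(k_0M^2)$, where the fixed integer $k_0$ is large enough for Step 3 and makes the error in (22) at most $\gamma/4$. The optimal value is at most $Vv+\gamma/4$ if the formula is satisfiable, and at least $Vv+3\gamma/4$ otherwise. This proves hardness with $\epsilon_0=\gamma/5$.

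All numerators and denominators are polynomially bounded in $M$. By symmetry, the uncontrolled state of the whole network is bounded by the constant $\max_ic_i/s_i$ of a single block. Hence $K$ is polynomially bounded as well. ∎

## VI. Applications

### A. Energy-efficient buildings

Consider the steady-state model used in [1], [2]:

$$0=-ET+R^{-1}(T^a-T)+\begin{bmatrix}\operatorname{diag}(a)\operatorname{diag}(T^s\mathbf 1-T_1)m+q\\0\end{bmatrix}.$$

Here $T_1$ and $T_2$ are the temperatures of the actuated and unactuated zones, $m$ contains the air flows, $a>0$ the specific heats, and $q$ the thermal loads. We take $E$ to be a weighted Laplacian, $R$ to be positive diagonal, and the supply temperature $T^s$ to be common to all zones. The cost is

$$\tfrac12\|T_1-T_1^\star\|_{L_1}^2+\tfrac12\|T_2-T_2^\star\|_{L_2}^2+\tfrac12\|m\|_{L_m}^2,$$

with positive diagonal weights. We impose $T_1\le(T^s-\epsilon)\mathbf 1$ with $\epsilon>0$, as in [1], and add the physical constraint $m\ge0$.

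Put $Y=E+R^{-1}$ and $c=R^{-1}(T^s\mathbf 1-T^a)-(q,0)$. Let $W=-Y_{22}^{-1}Y_{21}\ge0$, and let $T^0$ be the equilibrium for $m=0$.

**Corollary 13.** Suppose that the building problem is feasible, that $c\ge0$, and that

$$W^\top L_2(T_2^\star-T_2^0)\le L_1(T^s\mathbf 1-T_1^\star).\tag{23}$$

If the numbers $(L_1)_{ii}(L_m)_{ii}/a_i^2$ differ by a factor of at most $\rho_\star^2$, then the problem has exactly one KKT point, and it is globally optimal.

*Proof.* Put $x=T^s\mathbf 1-T$, $x^d=T^s\mathbf 1-T^\star$ and $u_i=a_im_i$. Eliminate $x_2=Wx_1+Y_{22}^{-1}c_2$. This gives the constraint in (1) for $x_1$, with the nonsingular matrix $Y_{11}+Y_{12}W$ and the source $c_1-Y_{12}Y_{22}^{-1}c_2\ge0$. The reduced matrix has nonpositive off-diagonal entries and column sums $s_1+W^\top s_2\ge0$, where $s=Y^\top\mathbf 1$.

Up to a constant, the cost has the form (1) with the convex function

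$$\varphi(x_1)=-x_1^\top L_1x_1^d+\tfrac12\|x_2-x_2^d\|_{L_2}^2 .$$

At feasible points $x\le Y^{-1}c=T^s\mathbf 1-T^0$, so (23) gives $\nabla\varphi\le0$. Theorem 5 applies. ∎

When every zone is actuated, (23) says only that no set-point exceeds the supply temperature. None of the conditions restricts the overall size of $L_m$. For the numerical example of [1], condition (23) reads $6.5\le7$, so the KKT point computed there is globally optimal among nonnegative flows.

### B. Finite-horizon control

The implicit Euler discretisation of a fully actuated network, with positive diagonal capacitance $C$ and step $h$, is

$$\big(C/h+Y+\operatorname{diag}u^k\big)x^k-(C/h)x^{k-1}=c^k,\qquad k=1,\dots,N.$$

The matrix acting on $(x^1,\dots,x^N)$ at zero input is block triangular and satisfies (H1). If $x^0\ge0$ and $c^k\ge0$, the source is nonnegative. A feasible finite-horizon tracking problem with nonnegative set-points and lower bounds as in (H2) is therefore an instance of (1).

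If the spread over all nodes and times is at most $\rho_\star$, this problem has a unique KKT point for every horizon and step size. A predictive controller that solves it to first-order optimality has then solved it globally.

### C. Bilinear control of an elliptic equation

For constant weights, the maximum principle alone gives a continuum result. Let $\Omega$ be a bounded Lipschitz domain of dimension at most three. For nonnegative $u\in L^2(\Omega)$, let $y\in y_b+H_0^1(\Omega)$ be the weak solution of $-\Delta y+uy=c$. Consider

$$\min_{u\in L^2(\Omega),\ u\ge\underline u}\ F(u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2 .\tag{24}$$

This is the bilinear control problem of [9] with a lower bound only. It is also the Tikhonov functional, with zero prior, for identifying a potential as in [10].

By standard arguments, a minimiser exists and every local minimiser is *stationary*. This means that

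$$u=\max\{\underline u,\ y\lambda/\beta\},\qquad\text{where }\lambda\in H_0^1(\Omega)\text{ solves }-\Delta\lambda+u\lambda=y-y_d .$$

**Proposition 14.** Let $c,y_d,\underline u\in L^2(\Omega)$ and $y_b\in H^1(\Omega)$ be nonnegative. For every $\beta>0$, problem (24) has exactly one stationary point, and it is the global minimiser.

*Proof.* All products below are integrable because $H^1\subset L^4$. All states are nonnegative by the weak maximum principle.

Let $u$ be stationary. Where $\lambda>\sqrt\beta$, we have $u\lambda\ge y\lambda^2/\beta\ge y$. Testing the adjoint equation with $\zeta=(\lambda-\sqrt\beta)_+$ gives

$$\int|\nabla\zeta|^2=\int(y-y_d-u\lambda)\zeta\le0 .$$

Hence $\lambda\le\sqrt\beta$.

Let $u+e$ be another admissible control, with state $y+d$. Then

$$-\Delta d+ud=-(y+d)e,\qquad d\in H_0^1(\Omega).\tag{25}$$

Testing (25) with $\lambda$ yields

$$F(u+e)-F(u)=\int\Big[\tfrac12d^2+\tfrac\beta2e^2+\big(\beta u-\lambda(y+d)\big)e\Big].$$

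Where $\lambda<0$, we have $u=\underline u$ and $e\ge0$, so the last term is nonnegative. Where $0\le\lambda\le\sqrt\beta$, stationarity gives $(\beta u-\lambda y)e\ge0$, and $\frac12d^2-\lambda de+\frac\beta2e^2\ge0$. Thus $u$ is a global minimiser.

If $F(u+e)=F(u)$, these estimates force $d=\sqrt\beta\,e$ almost everywhere. Testing (25) with $d$ then gives

$$\int|\nabla d|^2\le-\sqrt\beta\int(y+d)e^2\le0 .$$

So $d=e=0$, and the minimiser is unique. ∎

## VII. Conclusion

For the bilinear network problem (1), the spread $\rho_\star=5.1796\ldots$ separates two regimes. At or below it, the KKT point is unique and a primal-only flow converges to the global optimum. Allowing any larger spread makes the problem strongly NP-hard. The following questions remain open.

- Unactuated nodes and upper input bounds are covered only under the sufficient conditions of Corollary 13 and Remark 10. The exact conditions are not known.
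- The constant is derived for quadratic input costs. Other costs, such as a cubic fan law, need a separate analysis.
- Proposition 14 assumes constant weights. We expect the threshold $\rho_\star$ to apply to variable weights in the continuum, but have not proved this.
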